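# The Trade-off Between Stages and Evaluations in Quantile Estimation with a Squared Exponential Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a quantile of $Y=f(X)$ can be estimated from $n$ exact evaluations of $f$ made in $K$ stages. Here $f$ is a sample of a Gaussian process with a known squared exponential covariance. The input $X$ lies in a box of $\mathbb R^d$, $d\ge2$, and has a known bounded density, continuous and positive inside the box. At any sufficiently small fixed failure probability, the best achievable error is $\exp(-\Theta(\Lambda_K(n)))$ as $n\to\infty$, uniformly in $K$, where
$$\Lambda_K(n)=n^{(1-d^{-K})/(d-1)}(\log n)^{d^{1-K}} .$$
At any other fixed failure probability, the same holds up to a factor $\log n$ in the exponent. A staged, two-sided version of the GPQE strategy of Jala et al. attains this error. The lower bound covers all strategies, including randomized ones with data-dependent stage sizes. Thus every additional stage raises the power of $n$, and, at small failure probability, $\log_d\log n+O(1)$ stages are necessary and sufficient to match the order of the fully sequential exponent.

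Keywords: Gaussian process, quantile estimation, multi-stage design, lower bounds

## 1 Introduction

Many safety assessments come down to a high quantile of the output $Y=f(X)$ of a simulator. In the study of Jala et al. (2014), $Y$ is the rate at which a fetus absorbs radio frequency energy. Each evaluation of $f$ takes hours and may require manual preparation. Runs that are chosen together can be prepared together and executed in parallel. Such a study therefore spends two resources: the number $n$ of runs, and the number $K$ of stages in which they are chosen.

Existing Gaussian process methods make very different choices of $K$. A space-filling design has one stage. The method of Oakley (2004) has two, the second being concentrated where the quantile is decided. The GPQE strategy of Jala et al. (2014) selects one point at a time. So do the strategies of Labopin-Richard and Picheny (2018) and Chen and Welch (2019), and those of Bect et al. (2012) for failure probabilities. Jala et al. distinguish their method from Oakley's by this feature. They prove that their confidence bounds are valid, but give no convergence rate, so the value of the extra stages is left open.

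Later theory gives part of the picture. Bect et al. (2019) prove consistency for a class of sequential strategies. For Lipschitz functions, Gu and Rey (2024) show that the optimal deterministic error for a quantile has order $n^{-1/(d-1)}$. Bachoc et al. (2021) obtain related bounds for level sets. For the squared exponential covariance, Karvonen (2022) gives nearly matching bounds for approximating a function of one variable. None of these results describes the dependence on $K$. That dependence has been studied for comparison problems (Valiant, 1975) and for noisy bandits (Perchet et al., 2016; Li and Scarlett, 2022; Ma et al., 2026), where doubly logarithmic numbers of rounds also appear. The lower bounds there use the fact that an observation carries little information, which fails for exact values of an analytic function.

In this paper we find the optimal error as a function of both $n$ and $K$ for the squared exponential prior, the main prior of Jala et al. We assume $d\ge2$, known length scales, exact evaluations and a regular input density on a box. The answer comes from a recursion. A first stage locates the level set of the quantile to within $e^{-t}$, with $t\asymp n^{1/d}\log n$. Each further stage can replace $t$ by a quantity of order $(nt)^{1/d}$. The main work is to prove that no strategy with a small failure probability does better. For two stages, the logarithm of the inverse error then has order $n^{(d+1)/d^2}(\log n)^{1/d}$ at best, which falls short of the fully sequential order by a power of $n$.

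Section 2 describes the framework and the staged strategy. Section 3 states the lower bound. Section 4 specializes the results to the dimensions of the dosimetry examples. The proofs follow the references.

## 2 Description of the method

### 2.1 Multi-stage strategies

The following assumptions hold throughout. Let $d\ge2$ and $\alpha\in(0,1)$. The law $\nu$ of $X$ is carried by a compact box $\mathcal A\subset\mathbb R^d$. It has a bounded density, continuous and positive in the interior of $\mathcal A$. Uniform laws and products of Beta(2,2) laws are examples. For a continuous function $h$, let
$$q(h)=\inf\{u:\nu(h\le u)>\alpha\}.$$
The target is $q(f)$, where $f$ is a centered Gaussian process with a squared exponential covariance. Its length scales are known, so after rescaling the axes the covariance is $R(x,y)=\exp(-|x-y|^2/2)$.

A *$K$-stage strategy with budget $n$* selects sets $\emptyset=D_0\subset D_1\subset\dots\subset D_K\subset\mathbb R^d$ with $|D_K|\le n$. Each $D_{k+1}$ is a measurable function of the observations on $D_k$ and of a random seed independent of $f$. The estimator $\hat q$ is a measurable function of the seed and the observations on $D_K$. Fully sequential strategies correspond to $K=n$. We write
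$$\Lambda_K(n)=n^{(1-d^{-K})/(d-1)}(\log n)^{d^{1-K}}.\tag{1}$$

### 2.2 The staged GPQE strategy

Partition $\mathcal A$ into $m=O(e^{2dn})$ cells of diameter at most $e^{-2n}$. Let $\mathsf G$ contain one point of each cell, weighted by the probability of that cell. Denote by $\tilde q(h)$ the $\alpha$-quantile of $h$ under these weights. Set
$$\beta=2\log(mn^2),\qquad K_*=\lceil\log_d\log n\rceil,\qquad K'=\min(K,K_*),\qquad n_k=\lfloor2^{k-K'-1}n\rfloor .$$

As in GPQE, the quantile is bracketed by the quantiles of the confidence bands of Srinivas et al. (2012). As in Gotovos et al. (2013), successive bands are intersected. A whole stage can be planned before it is run, because the posterior variance does not depend on the observed values.

**Algorithm 1** (staged GPQE)

Start with $W_0=\mathsf G$, $l_0=-\infty$ and $u_0=+\infty$. **For** $k=1,\dots,K'$:

- Select $n_k$ points in turn, each maximizing over $W_{k-1}$ the posterior variance given all the points selected so far.
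- Evaluate $f$ at these points, and compute the posterior mean $\mu_k$ and standard deviation $\sigma_k$.
- Set $l_k=\max(l_{k-1},\mu_k-\sqrt\beta\sigma_k)$ and $u_k=\min(u_{k-1},\mu_k+\sqrt\beta\sigma_k)$. If $l_k>u_k$ somewhere on $\mathsf G$, stop with an arbitrary output.
- Set $W_k=\{x\in\mathsf G: u_k(x)\ge\tilde q(l_k),\ l_k(x)\le\tilde q(u_k)\}$.

**Return** the interval $[\tilde q(l_{K'})-e^{-n},\ \tilde q(u_{K'})+e^{-n}]$ and its midpoint $\hat q$.

The algorithm uses at most $n$ evaluations and at most $K$ stages. Its accuracy is given by the following result.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $K\ge1$, with probability at least $1-\delta$, the interval returned by Algorithm 1 contains $q(f)$ and has length at most $\exp(-c\Lambda_K(n))$.*

The set $W_k$ excludes points on both sides of the quantile. The original GPQE search set excludes only low points, and always has weight at least $1-\alpha$. The error bound in Proposition 2 of Jala et al. (2014) is a multiple of the largest posterior standard deviation on that set. On the grid $\mathsf G$, this bound never improves on the one-stage order.

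**Proposition 1.** *There is $C$ such that, for large $n$, after any $n$ evaluations, the largest posterior standard deviation on any subset of $\mathsf G$ of weight at least $1-\alpha$ is at least $\exp(-C\Lambda_1(n))$.*

## 3 Optimality

Our main result shows that the exponent in Theorem 1 cannot be improved.

**Theorem 2.**

*(i) There are $\delta_0>0$, $C$ and $n_0$ such that, for all $n\ge n_0$ and $K\ge1$, every $K$-stage strategy with budget $n$ satisfies*
$$\mathbb P\big(|\hat q-q(f)|>\exp(-C\Lambda_K(n))\big)\ge\delta_0 .$$

*(ii) For every $\delta\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $K\ge1$, every such strategy satisfies*
$$\mathbb P\Big(|\hat q-q(f)|>\exp\big(-Cn^{(1-d^{-K})/(d-1)}\log n\big)\Big)\ge1-\delta .$$

All constants may depend on $d$, $\mathcal A$, $\nu$ and $\alpha$. For $K=1$, part (ii) matches Theorem 1 at every failure probability.

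**Corollary 1.** *Fix $\delta\in(0,\delta_0)$. Let $\varepsilon_K(n)$ be the infimum of the $\varepsilon$ for which some $K$-stage strategy with budget $n$ has $\mathbb P(|\hat q-q(f)|>\varepsilon)\le\delta$. Then, for large $n$ and uniformly in $K$,*
$$\log(1/\varepsilon_K(n))\asymp\Lambda_K(n).$$
*For a sequence $K_n$, this has the same order as for fully sequential strategies if and only if $K_n\ge\log_d\log n-O(1)$.*

The proof of Theorem 2 has two main parts. The first shows that $n$ points cannot determine $f$ too precisely on a thin tube around the level set. We construct polynomials that vanish on the design and are not too small on the tube. The exact power of $\log n$ depends on the shape of the random level set. We obtain it by comparison with an explicit hypersurface built from shift-like polynomial automorphisms (Bedford and Pambuccian, 1998), composed in the manner of the Fatou–Bieberbach construction.

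The second part uses the limit on stages. A partial resampling of $f$ from the current posterior moves the level set inside the tube, but leaves the next design unchanged. Uncertainty on the tube therefore becomes uncertainty on the true level set, and the argument can be repeated.

## 4 Application to the dosimetry designs

The dosimetry examples of Jala et al. have $d=2$ and $d=4$. Let $L=\log(1/\varepsilon)$. Under the assumptions of Corollary 1, inverting (1) gives the order of the number of runs needed for accuracy $\varepsilon$.

| Stages | $d=2$ | $d=4$ |
|---|---|---|
| 1 | $L^2/(\log L)^2$ | $L^4/(\log L)^4$ |
| 2 | $L^{4/3}/(\log L)^{2/3}$ | $L^{16/5}/(\log L)^{4/5}$ |
| 3 | $L^{8/7}/(\log L)^{2/7}$ | $L^{64/21}/(\log L)^{4/21}$ |
| $\log_d\log L+O(1)$ or more | $L$ | $L^3$ |

The second stage removes a fraction $d/(d+1)$ of the gap between the powers $d$ and $d-1$. A two-stage design can thus obtain most of the benefit of adaptation, although no fixed number of stages obtains all of it.

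## 5 Conclusion

For the squared exponential prior, we have determined the trade-off between stages and evaluations in quantile estimation, and shown that one confidence bound strategy attains it for every $K$. The results are asymptotic. They count evaluations only, and Algorithm 1 uses an exponentially large grid. They do not cover estimated length scales or numerical noise. For $K\ge2$, the exact power of $\log n$ is proved only for failure probabilities below $\delta_0$, which may be small. The power of $n$ is exact at every failure probability.

## 6 Supplementary material

All the results above are proved after the references.

---

# Supplementary material: Proofs

We write $p=d-1$, $z=(z',z_d)$ and $z\cdot z=\sum z_i^2$. The positive constants $c,C$ may change from line to line and never depend on $n$, $K$ or the strategy. We always take $n$ large. We use the following standard facts.

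The reproducing kernel Hilbert space of $R$ is
$$H=\Big\{g=e^{-z\cdot z/2}\sum_a c_az^a:\ \|g\|_H^2=\sum_a a!\,c_a^2<\infty\Big\}$$
(Steinwart et al., 2006). Functions in its unit ball are 1-Lipschitz on $\mathbb R^d$. We may write $f=e^{-z\cdot z/2}\sum\xi_az^a/\sqrt{a!}$ with independent standard normal $\xi_a$. So $f$ is entire, and by Cauchy–Schwarz
$$|f(z)|\le\xi_*e^{3|z|^2/2},\qquad \xi_*^2=\sum2^{-|a|}\xi_a^2,\qquad \mathbb P(\xi_*>n)\le2^d/n^2.\tag{2}$$

Given the seed and the observations on an adaptively chosen set $D$, the process $f$ is Gaussian with the usual kriging mean and covariance (Bect et al., 2019, Section 2). Its Cameron–Martin space is $H_D=\{g\in H:g|_D=0\}$. The posterior standard deviation of a linear functional is its norm on $H_D$.

The functional $q$ is monotone and 1-Lipschitz for the supremum norm, and $\nu(h<q(h))\le\alpha\le\nu(h\le q(h))$.

## S.1 Proof of Theorem 1

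Say that a set $W$ has *$N$-width at most $\omega$* if all the functions $R(\cdot,x)$, $x\in W$, lie within distance $\omega$ of one subspace of $H$ of dimension at most $N$. The first lemma is due to DeVore et al. (2013). We include a proof.

**Lemma 1.** *If a finite set $W$ has $N$-width at most $\omega$, then after $2N$ selections of maximal variance in $W$, the posterior standard deviation is at most $\sqrt{2\omega}$ on $W$.*

*Proof.* Consider the Gram matrix of the $2N$ selected functions $R(\cdot,x)$. Its $N$ largest eigenvalues sum to at most $2N$, and the others to at most $2N\omega^2$. Its determinant is therefore at most $(2\omega)^{2N}$. The determinant is also a product of $2N$ successive conditional variances, each of which is at least the final maximal variance on $W$. ∎

**Lemma 2.** *(a) For large $N$, the box $\mathcal A$ has $N$-width at most $\exp(-cN^{1/d}\log N)$.*

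*(b) Let $F$ be a nonzero entire function, real on $\mathbb R^d$. There is $B\ge1$ such that, for all $t\ge B$ and all integers $J\ge1$, the set $\{x\in\mathcal A:|F(x)|\le e^{-t}\}$ has $\lfloor BJ^dt^{p}\rfloor$-width at most $e^{-Jt/2}$.*

*Proof.* (a) The squared distance from $R(\cdot,x)$ to the span of the $e^{-z\cdot z/2}z^a$, $|a|<\kappa$, is $e^{-|x|^2}\sum_{j\ge\kappa}|x|^{2j}/j!\le C^\kappa/\kappa!$. Take $\kappa=\lfloor N^{1/d}\rfloor$.

(b) Fix a point of $\mathcal A$, and choose real linear coordinates centered there in which $F$ is not identically zero on the last axis. The Weierstrass division theorem (Hörmander, 1990, Theorem 6.1.1) gives a polydisc $U$, an integer $m_0\ge0$ and a constant $B_0\ge1$ with the following property. Every bounded holomorphic $g$ on $U$ is uniquely $Fw+r$, with $w,r$ holomorphic and $r$ a polynomial of degree less than $m_0$ in the last variable, and $w,r$ are bounded by $B_0\sup_U|g|$.

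Dividing $J$ times gives
$$g=\sum_{j<J}F^jr_j+F^Jw_J,\qquad |r_j|\le B_0^{j+1}\sup_U|g|,\qquad|w_J|\le B_0^J\sup_U|g| .$$
The Taylor coefficients of the $r_j$ of degree at most $Jt$ in $z'$ form at most $m_0J(Jt+1)^p$ bounded linear functionals of $g\in H$. Suppose that they all vanish. Cauchy's estimates give $|r_j|\le Ce^{-Jt}B_0^{j+1}\sup_U|g|$ on $U/4$. At a point $x\in U/4$ with $|F(x)|\le e^{-t}$, it follows for large $t$ that
$$|g(x)|\le CB_0^Je^{-Jt}\|g\|_H\le e^{-Jt/2}\|g\|_H .$$
For real $x$, this says that $R(\cdot,x)$ is within $e^{-Jt/2}$ of the span of the representers of the real and imaginary parts of the functionals. Finitely many of the sets $U/4$ cover $\mathcal A$. ∎

**Proof of Theorem 1.** Choose $B$ so large that Lemma 2(b) holds for $F=f-q(f)$ with probability at least $1-\delta/2$. By the Gaussian tail bound, $|f-\mu_k|\le\sqrt\beta\sigma_k$ on $\mathsf G$ for all $k\le K'$, except with probability $1/n$. Also $f$ is $e^n$-Lipschitz on $\mathcal A$ with probability tending to one. We work on these three events. Then $l_k\le f\le u_k$ on $\mathsf G$ and $|\tilde q(f)-q(f)|\le e^{-n}$, so the returned interval contains $q(f)$.

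The sets $W_k$ decrease. Hence $e_k=\max_{W_k}(u_k-l_k)$ is nonincreasing, and $e_k\le2\sqrt\beta\max_{W_{k-1}}\sigma_k$.

The set $\{l_k\le\tilde q(l_k)\}$ has weight greater than $\alpha$, while $\{u_k<\tilde q(u_k)\}$ has weight at most $\alpha$. A point in the first set and not in the second belongs to $W_k$, and shows that $\tilde q(u_k)-\tilde q(l_k)\le e_k$. (Such arguments are familiar in selection from intervals; see Feder et al., 2003.) Consequently $|f-q(f)|\le2e_k+e^{-n}$ on $W_k$.

For a small $c_1$ depending on $B$, let
$$\tau_1=c_1n_1^{1/d}\log n,\qquad\tau_{k+1}=c_1(n_{k+1}\tau_k)^{1/d}.$$
Since $n_1\ge n/(4\log n)$, all the $\tau_k$ lie between a positive power of $n$ and $n/2$. We claim that $2e_k+e^{-n}\le e^{-\tau_k}$. As $\beta=O(n)$, the case $k=1$ follows from Lemmas 1 and 2(a).

Assume the claim for $k$, and put $J=\lfloor(n_{k+1}/(2B\tau_k^p))^{1/d}\rfloor$. If $J=0$, then $\tau_{k+1}\le\tau_k$ and there is nothing to prove. Otherwise $J\tau_k\ge\frac12(n_{k+1}\tau_k/(2B))^{1/d}$, and Lemmas 1 and 2(b) give $e_{k+1}\le2\sqrt{2\beta}\,e^{-J\tau_k/4}$. The claim follows if $c_1\le(2B)^{-1/d}/16$.

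Finally $n_{K'-j}\ge2^{-j-2}n$, so
$$\log\tau_{K'}=\sum_{j<K'}d^{-j}\Big(\log c_1+\frac{\log n_{K'-j}}d\Big)+d^{1-K'}\log\log n\ \ge\ \log\Lambda_{K'}(n)-C .$$
Moreover $\Lambda_K(n)\le n^{1/p}\le e\,\Lambda_{K_*}(n)$, so $\tau_{K'}\ge c\Lambda_K(n)$. The interval has length at most $2e^{-\tau_{K'}}$. ∎

## S.2 Polynomials and the proof of Proposition 1

For a real polynomial $P=\sum c_az^a$, let $\|P\|_n=\sum|c_a|n^{2|a|}$. This norm is submultiplicative. Let
$$\mathcal P=\{P:\deg P\le n^2,\ \|P\|_n\le1\}.$$
Elements of $\mathcal P$ are bounded by 1 on the polydisc of radius $n^2$, and are 1-Lipschitz on any fixed bounded set. If $\deg P\le n^2$, a bounded translation changes $\|P\|_n$ by at most a constant factor. Since $a!\le|a|^{|a|}$,
$$\|Pe^{-z\cdot z/2}\|_H\le\|P\|_n\quad\text{when }\deg P\le n^4.\tag{3}$$

The next lemma is a form of the two-constants theorem.

**Lemma 3.** *Let $h$ be holomorphic with $|h|\le1$ on a polydisc of radius $2r$ in $\mathbb C^l$ with a real center. Suppose that $|h|\ge e^{-T}$ somewhere in the concentric closed polydisc of radius $r$. Then the mean of $\log|h|$ over the concentric real cube of half-side $r$ is at least $-C_lT$.*

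*Proof.* In the disc of radius $2r$ slit along $[-r,r]$, the harmonic measure seen from any point of modulus $3r/2$ dominates a fixed multiple of the uniform law on the slit. Since $\log|h|\le0$ is subharmonic in each variable, applying this to each variable in turn gives $\log|h(z)|\le c\cdot\operatorname{mean}\log|h|$ on the torus $|z_i|=3r/2$. By the maximum principle, $|h|\ge e^{-T}$ somewhere on this torus. ∎

**Lemma 4.** *Fix a cube in $\mathbb R^d$. For every set $D$ of at most $n$ points, there is $P\in\mathcal P$ of degree at most $Cn^{1/d}$ that vanishes on $D$, such that the mean of $\log|P|$ over the cube is at least $-Cn^{1/d}\log n$.*

*Proof.* Counting dimensions gives $P$ of degree at most $\kappa=\lceil Cn^{1/d}\rceil$ that vanishes on $D$, with $\|P\|_n=1$. One of its Taylor coefficients at the center of the cube has modulus at least $n^{-C\kappa}$. Apply Cauchy's estimate and Lemma 3. ∎

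**Proof of Proposition 1.** Apply Lemma 4 to the design and a cube containing $\mathcal A$. The cells of the given subset have total volume at least $c$. As $\log|P|\le0$, they contain a point where $|P|\ge e^{-C\Lambda_1(n)}$. By (3), the posterior standard deviation there is at least $c|P|$. It is 1-Lipschitz, and the cells have diameter at most $e^{-2n}$. ∎

## S.3 A determinant attached to a hypersurface

Let $M\ge n^{1/d}$ be an integer and $N=\binom{M+p}p$. Let $F$ be a polynomial with $F(0)=0$ and $\partial_dF(0)\ne0$. Near 0, its zero set is a graph $z_d=\psi(z')$. Given polynomials $P_1,\dots,P_N$, let $\Delta(F)$ be the determinant of the $N\times N$ matrix of Taylor coefficients of order at most $M$ of the functions $P_i(z',\psi(z'))$.

The coefficients of order $j$ of $\psi$ are polynomials of degree at most $2j-1$ in the ratios $F_a/\partial_dF(0)$, where the $F_a$ are the coefficients of $F$. This follows by induction from
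$$\psi=-\sum_{a\ne(0,\dots,0,1)}\frac{F_a}{\partial_dF(0)}\,z'^{\,a'}\psi^{a_d},$$
in which every term has $|a'|\ge1$ or $a_d\ge2$. Each matrix entry thus has degree at most $2M$ in these ratios. Therefore
$$\Psi(F)=\partial_dF(0)^{2MN}\Delta(F)\tag{4}$$
is a homogeneous polynomial of degree $2MN$ in the coefficients of $F$.

**Lemma 5.** *There is a real polynomial $F^\circ=z_d+O(|z|^2)$ of degree at most $C(\log n)^p$ with $\|F^\circ e^{-z\cdot z/2}\|_H\le C$, and there are real polynomials $P_1,\dots,P_N$ of degree at most $M$ with $\|P_i\|_n\le1$, such that $|\Delta(F^\circ)|\ge e^{-CMN}$.*

*Proof.* Let $S$ be the smallest multiple of $d$ with $2^S\ge\log n$, and let $I=Sp$. Define polynomials by $v_I=z_d$, $v_{I+i}=z_i$ for $1\le i\le p$, and
$$v_j=v_{j+d}-2^{-j}v_{j+1}^2,\qquad j=I-1,\dots,0.\tag{5}$$
The map $z\mapsto(v_1,\dots,v_p,v_0)$ is a polynomial automorphism. It is tangent to the identity at 0, because $d$ divides $I$. Take $F^\circ=v_0$. All the $v_j$ have degree at most $2^I\le C(\log n)^p$.

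*The norm of $F^\circ$.* For $\rho\ge1$, let $m_j$ be the maximum of the $|v_i|$, $i\ge j$, on the polydisc of radius $\rho$. Then $m_I=\rho$ and $m_j\le m_{j+1}(1+2^{-j}m_{j+1})$. Hence
$$1/m_j\ge1/m_{j+1}-2^{-j}\qquad\text{and}\qquad m_j+1\le(m_{j+1}+1)^2 .$$
The first inequality gives $m_j\le2\rho$ whenever $2^j\ge4\rho$. The second, used for the remaining indices, gives $m_0\le(2\rho+1)^{8\rho}$. Cauchy's estimate with $\rho=|a|^{2/3}$ now yields $a!\,(F^\circ_a)^2\le|a|^{-|a|/3}e^{o(|a|)}$, uniformly in $n$. This is summable over $a$.

*The determinant.* On $\{F^\circ=0\}$, the functions $y_i=v_i$, $1\le i\le p$, are global coordinates. Rewriting (5) as $v_{j+p}=v_{j-1}+2^{1-j}v_j^2$, we find by induction that on this hypersurface
$$v_{i+lp}=c_{il}\,y_i^{2^l}+\text{terms of lower total degree},\qquad1\le i\le p,\quad0\le l\le S.$$
Here $c_{i0}=1$ and $c_{i,l+1}=2^{1-i-lp}c_{il}^2$. Thus
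$$2^{-l}\log_2(1/c_{il})\le p\sum_{j\ge0}(j+1)2^{-j-1}=2p .$$

For $a\in\mathbb N^p$ with $|a|\le M$, write $a_i=2^Sb_i+\sum_{l<S}\epsilon_{il}2^l$ with binary digits $\epsilon_{il}$. Put
$$Q_a=\prod_{i\le p}\Big(z_i^{b_i}\prod_{l<S}v_{i+lp}^{\epsilon_{il}}\Big).$$
Since $z_i=v_{i+Sp}$, on the hypersurface $Q_a=c(a)y^a+$ terms of lower degree, with $c(a)\ge4^{-p|a|}$. The matrix of the $Q_a$ in the monomials $y^b$, $|b|\le M$, is therefore triangular, with determinant at least $4^{-pMN}$. The change of coordinates from $y$ to $z'$ is tangent to the identity, so it preserves this determinant.

Finally, (5) gives $\|v_j\|_n\le(n^2+1)^{2^I}$. As $I2^I$ is bounded by a power of $\log n$,
$$\|Q_a\|_n\le n^{2M/2^S}(n^2+1)^{I2^I}\le e^{3M},\qquad\deg Q_a\le M/2^S+I2^I\le M .$$
Take the polynomials $e^{-3M}Q_a$ as the $P_i$. ∎

## S.4 Polynomials near the level set of the quantile

Let $\|\cdot\|_\infty$ be the supremum norm on a fixed complex polydisc containing $\mathcal A+\{z:\max|z_i|\le3\}$.

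A *window* consists of a real entire function $f_*$ and a point $x^\circ=(y^\circ,x_d^\circ)$ in the interior of $\mathcal A$, with $f_*(x^\circ)=q(f_*)$ and $\partial_df_*(x^\circ)\ne0$. By the implicit function theorem and the continuity of $q$, there are $\eta,r,\rho\in(0,1/4)$ such that every real entire $h$ with $\|h-f_*\|_\infty\le2\eta$ has the following two properties.

- **(W1)** We have $|\partial_dh|\ge c$ on the cylinder $\mathcal C=\Gamma\times[x_d^\circ-2\rho,x^\circ_d+2\rho]$, where $\Gamma=y^\circ+[-r,r]^p$. This cylinder lies in the interior of $\mathcal A$.
- **(W2)** There is a function $\varphi_h$, holomorphic on the polydisc of center $y^\circ$ and radius $2r$ and real at real points, with $|\varphi_h-x_d^\circ|\le\rho$ and $h(y,\varphi_h(y))=q(h)$.

Let $Z_h$ be the graph of $\varphi_h$ over $\Gamma$. By (W1), $|\varphi_h-\varphi_{h'}|\le C\|h-h'\|_\infty$ on $\Gamma$. From now on constants may depend on the window. Let $\mathsf B(s)$ be the event $\|f-f_*\|_\infty\le s$.

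For $t\ge n^{1/d}$, put $\kappa=\lceil18dt/\log n\rceil$. Let $F_x$ be the Taylor polynomial of degree $\kappa$ at 0 of
$$G_x(z)=e^{z\cdot z/2}\big(f(x+z)-f(x)\big).$$
If $\xi_*\le n$ and $x\in\mathcal A$, then (2) gives $|G_x(z)|\le Cne^{4|z|^2}$. Cauchy's estimates at radius $\sqrt\kappa$, with $\kappa\ge n^{1/(2d)}$, then give
$$|G_x-F_x|\le Cn\kappa^{-\kappa/3}\le e^{-2t}\quad\text{on the unit polydisc}.\tag{6}$$

Let $A\ge1$. Call a point $x$ *$(A,M,t)$-good* if $\partial_df(x)\neq0$ and $|\Delta(F_x)|\ge e^{-AMN}$ for some real polynomials $P_i$ of degree at most $M$ with $\|P_i\|_n\le1$. On $\mathsf B(2\eta)$, call $f$ *$(A,M,t)$-good* if the point $(y^\circ,\varphi_f(y^\circ))$ is.

**Lemma 6.** *Let $M,t\ge n^{1/d}$.*

*(a) In every window, $f$ is $(2\log n,M,t)$-good on $\mathsf B(2\eta)$.*

*(b) In a window with $f_*(z)=z_d$, for every $A\ge1$,*
$$\mathbb P\big(\mathsf B(2\eta),\ f\text{ is not }(A,M,t)\text{-good}\big)\le C/A .$$

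*Proof.* (a) Take the polynomials $n^{-2|a|}z'^{\,a}$, $|a|\le M$.

(b) Take the polynomials of Lemma 5, and first fix $x$. Let $g=F^\circ e^{-z\cdot z/2}$. By stationarity, $f(x+\cdot)=f^\perp+\zeta g/\|g\|_H$, where $\zeta$ is standard normal and independent of $f^\perp$. The linear map $f(x+\cdot)\mapsto F_x$ sends $g$ to $F^\circ$, because $\deg F^\circ\le\kappa$. By the homogeneity of (4),
$$\Psi(F_x)=\Psi(F^\circ)\,\|g\|_H^{-2MN}\prod_{i=1}^{2MN}(\zeta-\zeta_i),$$
where the complex numbers $\zeta_i$ depend only on $f^\perp$. Both $\sup_{w\in\mathbb C}\mathbb E\log^-|\zeta-w|$ and $\mathbb E\log^+|\partial_df(x)|$ are finite. Hence $\mathbb E\log^-|\Delta(F_x)|\le CMN$. By Markov's inequality, a fixed $x$ fails to be good with probability at most $C/A$.

To pass to the random point, let $f_\tau(z)=f(z',z_d+\tau)$. Let $E$ be the set of $\tau\in[0,1]$ for which $\|f_\tau-f_*\|_\infty\le2\eta$ and $f_\tau$ is not good. By stationarity, the probability to be bounded is the expected length of $E$.

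If $E$ is nonempty, Cauchy's estimate gives $1/2\le\partial_df_\tau\le2$ on $\mathcal A$ for all $\tau\in[0,1]$. Then $q(f_{\tau'})-q(f_\tau)\ge(\tau'-\tau)/2$ for $\tau<\tau'$. For $\tau\in E$, put $w(\tau)=\tau+\varphi_{f_\tau}(y^\circ)$. The point $(y^\circ,w(\tau))$ is not good for $f$, and $f(y^\circ,w(\tau))=q(f_\tau)$. It follows that $w(\tau')-w(\tau)\ge(\tau'-\tau)/4$ on $E$.

So the length of $E$ is at most four times the length of the set of points that are not good on a fixed vertical segment. By Fubini's theorem, the latter has expectation at most $C/A$. ∎

For $y\in\Gamma$, let $m_{P,t}(y)=\max\{|P(y,v)|:v\in\mathbb R,\ |v-\varphi_f(y)|\le e^{-t}\}$. Let $\Gamma_1=y^\circ+[-r_1,r_1]^p$, where $r_1\le r$ depends only on the window and is fixed in the next proof. Given a strategy, we define two events within $\mathsf B(2\eta)$.

- $\mathsf H_k(t)$: some $P\in\mathcal P$ vanishes on $D_k$ and satisfies $\max_{Z_f}|P|\ge e^{-t}$.
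- $\mathsf T_k(t,T)$: some $P\in\mathcal P$ vanishes on $D_k$, and the mean of $\log m_{P,t}$ over $\Gamma_1$ is at least $-T$.

The first expresses uncertainty on the level set. The second expresses uncertainty on a tube around it.

**Lemma 7.** *Let $M,t\ge n^{1/d}$, and let $J\ge1$ be an integer with $JN\ge2n$ and $T:=AM+(J-1)t\le n^{3/2}$. On $\mathsf B(2\eta)$, if $\xi_*\le n$ and $f$ is $(A,M,t)$-good, then $\mathsf T_k(t,CT)$ holds for every $k$. The constant $C$ does not depend on $A,M,J,t$.*

*Proof.* Let $x=(y^\circ,\varphi_f(y^\circ))$ and $F=F_x$. By (6) and (W1), $|F|\le C$ on the unit polydisc and $|\partial_dF(0)|\ge c$. So $z\mapsto(z',F(z))$ has a holomorphic inverse $\Phi$ on a polydisc of fixed radius $2r_1\le1$. We take $r_1$ so small that $\Phi$ has values in the unit polydisc and $x+\Phi$ maps real points into $\mathcal C$.

Let the $P_i$ witness that $x$ is good. Consider the $JN$ functions
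$$(P_iF^j)\circ\Phi(z',w)=w^jP_i(\Phi(z',w)),\qquad 1\le i\le N,\quad 0\le j<J.$$
They are bounded by 1. Form the square matrix of their coefficients of $z'^{\,b}w^l$, for $|b|\le M$ and $l<J$. It is block triangular with determinant $\Delta(F)^J$, of modulus at least $e^{-TJN}$. By Cauchy's estimates, its norm is at most $e^{CT}$. Since $n\le JN/2$, its $(n+1)$th largest singular value is at least $e^{-CT}$.

Vanishing on $D_k-x$ imposes at most $n$ linear conditions. There is therefore a real combination $Q=\sum\lambda_{ij}P_iF^j$ with $\sum\lambda_{ij}^2=1$ that vanishes on $D_k-x$, such that one of the above coefficients of $Q\circ\Phi$ has modulus at least $e^{-CT}$.

We have $\deg Q\le M+(J-1)\kappa\le n^2$. Also $\|F\|_n\le C(\kappa+1)^dn^{2\kappa}\le e^{Ct}$, so $\|Q\|_n\le e^{CT}$. Hence $P=e^{-C'T}Q(\cdot-x)$ belongs to $\mathcal P$ for a suitable constant $C'$.

The function $h(z',w)=P(x+\Phi(z',e^{-2t}w))$ is bounded by 1. It has a Taylor coefficient of order at most $M+J-1\le T$ whose modulus is at least $e^{-CT}e^{-2(J-1)t}\ge e^{-(C+2)T}$. By Cauchy's estimate and Lemma 3, the mean of $\log|h|$ over $[-r_1,r_1]^d$ is at least $-CT$.

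At the real points $z=\Phi(z',e^{-2t}w)$, inequality (6) gives $|f(x+z)-q(f)|\le|G_x(z)|\le2e^{-2t}$. By (W1), the point $x+z$ is within vertical distance $e^{-t}$ of $Z_f$. Thus $m_{P,t}(y^\circ+z')\ge|h(z',w)|$, and the lemma follows. ∎

One consequence does not involve the stages. Take $1\le A\le(\log n)^2$, $J=1$, $M=\lceil(2\,p!\,n)^{1/p}\rceil$ and $t=n^2$. Since $P$ is 1-Lipschitz and the tube has thickness $e^{-n^2}$, Lemma 7 shows that, for every $k$,
$$\mathsf B(2\eta)\cap\{\xi_*\le n\}\cap\{f\text{ is }(A,M,n^2)\text{-good}\}\ \subset\ \mathsf H_k(CAn^{1/p}).\tag{7}$$

## S.5 Resampling from the posterior

Fix a stage $k$ and $\gamma\in(0,1)$. Given the seed and the observations on $D_k$, let $\mu$ be the posterior mean, and let $\chi$ be an independent copy of $f-\mu$. Put
$$f'=\mu+\sqrt{1-\gamma^8}\,(f-\mu)+\gamma^4\chi .\tag{8}$$
Jointly with the seed, $f'$ has the same law as $f$. It agrees with $f$ on $D_k$. The strategy therefore chooses the same $D_{k+1}$ for both functions, or returns the same $\hat q$ if $k=K$. Since $\mathbb E\|f-\mu\|_\infty\le2\mathbb E\|f\|_\infty<\infty$,
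$$\mathbb P(\|f'-f\|_\infty>\gamma^2)\le C\gamma^2 .\tag{9}$$

In the next two lemmas, $t\ge10\log n$ and $0<s\le2\eta-1/n$.

**Lemma 8.** *For $k<K$ and $T\ge1$,*
$$\mathbb P\big(\mathsf B(s)\setminus\mathsf H_{k+1}(CT)\big)\le\mathbb P\Big(\mathsf B(s+1/n)\setminus\big(\mathsf H_k(t)\cap\mathsf T_{k+1}(t,T)\big)\Big)+C/n .$$

*Proof.* Use (8) with $\gamma=e^{-C_1t}$, where $C_1\ge1$ is chosen below. Fix the seed and a function $f$ for which $\mathsf B(2\eta)$, $\mathsf H_k(t)$ and $\mathsf T_{k+1}(t,T)$ hold. Let $P_0$ and $P$ be the polynomials given by the last two events. By (9), it suffices to bound by $C/n$ the conditional probability that
$$\|f'-f_*\|_\infty\le s,\qquad\|f'-f\|_\infty\le\gamma^2,\qquad\max_{Z_{f'}}|P|<e^{-CT}.$$
We assume the first two conditions in what follows.

*Choice of two vertical lines.* By Lemma 3, the mean of $\log|P_0(y,\varphi_f(y))|$ over $\Gamma$ is at least $-Ct$. By Markov's inequality, on at least half of $\Gamma_1$ we have both
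$$|P_0(y,\varphi_f(y))|\ge e^{-Ct}\qquad\text{and}\qquad m_{P,t}(y)\ge e^{-4T}.$$
Choose two such points $y_1,y_2$ whose first coordinates $a_1,a_2$ differ by at least $c$. Let $x_i=(y_i,\varphi_f(y_i))$.

By (3), the functions $g=P_0e^{-z\cdot z/2}$ and $\tilde g=z_1g$ belong to $H_{D_k}$ and have norm at most $n^2$. Moreover
$$(a_1-a_2)g(x_1)=\big(\tilde g(x_1)-\tilde g(x_2)\big)-a_2\big(g(x_1)-g(x_2)\big).$$
So $\chi(x_1)-\chi(x_2)$ has standard deviation at least $cn^{-2}e^{-Ct}$. Choose $C_1$ so that this is at least $2\gamma$. If each $x_i$ moves by at most $\gamma/2$, the standard deviation remains at least $\gamma$.

*The new level set avoids the roots on one line.* The nonzero polynomial $\pi_i=P(y_i,\cdot)$ has at most $n^2$ roots. Suppose that, for both $i$, the number $\varphi_{f'}(y_i)$ is within $\gamma^6$ of the real part $w_i$ of a root of $\pi_i$. As $|\varphi_{f'}-\varphi_f|\le C\gamma^2$, we have $|w_i-\varphi_f(y_i)|\le\gamma/2$. As $f'$ is constant on $Z_{f'}$, we also have
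$$|f'(y_1,w_1)-f'(y_2,w_2)|\le C\gamma^6 .$$
For each of the at most $n^4$ admissible pairs $(w_1,w_2)$, this difference is conditionally Gaussian with standard deviation at least $\gamma^5$. The supposition thus has conditional probability at most $Cn^4\gamma\le C/n$.

*The size of $P$ on that line.* Otherwise, for some $i$, the number $v=\varphi_{f'}(y_i)$ is at distance at least $\gamma^6$ from every root of $\pi_i$. There is $v_0$ with $|v-v_0|\le2e^{-t}$ and $|\pi_i(v_0)|\ge e^{-4T}$. Since $|\pi_i|\le1$ on the unit disc around $v_0$, Jensen's formula shows that at most $8T/t$ roots lie within $e^{-t/2}$ of $v_0$.

In the product $|\pi_i(v)/\pi_i(v_0)|=\prod_w|v-w|/|v_0-w|$ over all roots, each of these roots contributes at least $\gamma^6$. Every other root contributes at least $1-2e^{-t/2}\ge1-2n^{-5}$. Hence
$$|\pi_i(v)|\ge\tfrac12e^{-4T}\gamma^{48T/t}\ge e^{-CT}.\qquad∎$$

**Lemma 9.** *With $\varepsilon=e^{-75dt}$,*
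$$\mathbb P\big(\mathsf B(s),\ |\hat q-q(f)|\le\varepsilon\big)\le\mathbb P\big(\mathsf B(s+1/n)\setminus\mathsf H_K(t)\big)+C/n .$$

*Proof.* Let $\omega(h)=\sup_u\nu(|h-u|\le\varepsilon)$. Take independent inputs $X,X'$. On $\mathcal A$, the standard deviation of $f(x)-f(x')$ is at least $c|x-x'|$. Since $d\ge2$ and the density is bounded,
$$\mathbb E\,\omega(f)^2\le\mathbb P(|f(X)-f(X')|\le2\varepsilon)\le C\varepsilon\,\mathbb E|X-X'|^{-1}\le C\varepsilon .$$
Thus $\omega(f)\le\varepsilon^{1/4}$, except with probability $C\varepsilon^{1/2}$.

Use (8) with $k=K$ and $\gamma=e^{-3t}$, so that $\varepsilon=\gamma^{25d}$. Fix the seed and a function $f$ for which $\mathsf B(2\eta)$ and $\mathsf H_K(t)$ hold. Let $P$ be the corresponding polynomial, with $|P(x)|\ge e^{-t}$ at some $x\in Z_f$. Let $g$ be $P^2e^{-z\cdot z/2}$ divided by its norm in $H$. Then $g\in H_{D_K}$, $g\ge0$ on $\mathbb R^d$, and $g(x)\ge2\gamma$ by (3).

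Conditionally, $f'=f''+\gamma^4\zeta g$, with $\zeta$ standard normal and independent of $f''$. Fix $f''$ as well. Call a value of $\zeta$ *successful* if
$$\|f'-f\|_\infty\le\gamma^2,\qquad\omega(f')\le\varepsilon^{1/4},\qquad|\hat q-q(f')|\le\varepsilon .$$
We show that two successful values differ by less than $\gamma$. Success then has conditional probability at most $\gamma$, and the lemma follows from (9) and the bound on $\omega$.

Suppose otherwise. The corresponding functions satisfy $h_2=h_1+\lambda g$ with $\lambda\ge\gamma^5$. Put $a=q(h_1)$ and $b=q(h_2)$, so that $a\le b\le a+2\varepsilon$. By (W1), the function $(h_1+h_2)/2$ takes the value $a$ at a point of $\mathcal C$ within $C\gamma^2$ of $x$. At that point $g\ge\gamma$, so $h_1\le a-\gamma^6/2$ and $h_2\ge a+\gamma^6/2$.

Both functions are $C$-Lipschitz. Hence $h_1\le b<h_2$ on a ball $V$ of radius $c\gamma^6$ around that point. As $h_1\le h_2$ everywhere,
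$$\alpha+\nu(V)\le\nu(h_2\le b)+\nu(V)\le\nu(h_1\le b)\le\alpha+\omega(h_1).$$
The density is bounded below near $\mathcal C$. So $c\gamma^{6d}\le\varepsilon^{1/4}=\gamma^{25d/4}$, which is false for large $n$. ∎

## S.6 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Fix a window. Let $b(A)$ be the supremum, over $M,t\ge n^{1/d}$, of the probability that $\mathsf B(2\eta)$ holds and $f$ is not $(A,M,t)$-good.

*The recursion.* Suppose first that $K\le K_*$. Choose $A_2,\dots,A_K\in[1,(\log n)^2]$. For a large constant $C_2$ that does not depend on them, set
$$t_1=C_2n^{1/d}\log n,\qquad t_{k+1}=C_2A_{k+1}^{1-1/d}(nt_k)^{1/d},\qquad s_k=\eta+\frac{K+1-k}n.\tag{10}$$
We prove by induction that
$$\mathbb P\big(\mathsf B(s_k)\setminus\mathsf H_k(t_k)\big)\le\sum_{j=2}^kb(A_j)+\frac{Ck}n .\tag{11}$$

For $k=1$, let $t=10\log n$. The polynomial 1 gives $\mathsf H_0(t)$. Take $P$ from Lemma 4, for $D_1$ and the cube $x^\circ+[-r_1,r_1]^d$. Chebyshev's growth inequality on each vertical line gives $|P(y,v)|\le(Ce^t)^{\deg P}m_{P,t}(y)$ on this cube. So $\mathsf T_1(t,Cn^{1/d}\log n)$ holds throughout $\mathsf B(2\eta)$, and Lemma 8 gives (11).

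To pass from $k$ to $k+1$, write $t=t_k\ge n^{1/d}$ and $A=A_{k+1}$. If $t\ge An^{1/p}$, then $t_{k+1}\ge C_2An^{1/p}$, and (11) follows from (7) and (2). Otherwise take
$$M=\big\lceil(2\,p!\,nt/A)^{1/d}\big\rceil,\qquad J=\lceil AM/t\rceil .$$
Then $M\ge n^{1/d}$ and $JN\ge AM^d/(p!\,t)\ge2n$. Moreover
$$T=AM+(J-1)t\le2AM\le CA^{1-1/d}(nt)^{1/d}\le n^{3/2}.$$
By Lemma 7, the event $\mathsf T_{k+1}(t,CT)$ holds on $\mathsf B(2\eta)$, except with probability $b(A)+2^d/n^2$. Lemma 8 completes the induction.

Lemma 9 now gives
$$\mathbb P\big(\mathsf B(\eta),\ |\hat q-q(f)|\le e^{-75dt_K}\big)\le\sum_{j=2}^Kb(A_j)+\frac{CK_*}n .\tag{12}$$

If $K>K_*$, we use (7) and Lemma 9 directly. They give (12) with $t_K=CAn^{1/p}$ and with the sum replaced by $b(A)$, for any $A\in[1,(\log n)^2]$. In this range, $n^{1/p}\le e\,n^{(1-d^{-K})/p}\le e\,\Lambda_K(n)$.

*Part (i).* Take a window with $f_*(z)=z_d$. It exists because the $\alpha$-quantile of the last coordinate of $X$ is interior to its range. The function $f_*$ is a limit of elements of $H$ for $\|\cdot\|_\infty$, so it lies in the support of the law of $f$. Thus $\delta_0:=\mathbb P(\mathsf B(\eta))/2$ is positive.

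By Lemma 6(b), $b(A)\le C/A$. For $K\le K_*$, choose $A_k=2^{K-k}A$ with a constant $A$, which is allowed since $2^{K_*}\le2\log n$. Take $A$ so large that the right side of (12) is at most $\delta_0$, in both ranges of $K$. Unrolling (10) gives
$$\log t_K=d^{1-K}\log t_1+\sum_{j=0}^{K-2}d^{-j}\Big(\log C_2+\frac pd\log(2^jA)+\frac{\log n}d\Big)\le\log\Lambda_K(n)+C .$$
The same bound holds for $K>K_*$ by the preceding paragraph. So the error exceeds $e^{-C\Lambda_K(n)}$ with probability at least $\delta_0$.

*Part (ii).* Take $A$ and all the $A_k$ equal to $2\log n$. By Lemma 6(a), $b(2\log n)=0$ in every window. The right side of (12) then tends to zero, uniformly over strategies. The numbers $\theta_k=t_k/\log n$ satisfy $\theta_1=C_2n^{1/d}$ and $\theta_{k+1}\le2C_2(n\theta_k)^{1/d}$. Hence $t_K\le Cn^{(1-d^{-K})/p}\log n$, and this also holds for $K>K_*$.

It remains to cover most sample paths by windows. Almost surely, $f$ has finitely many critical points in $\mathcal A$ (Adler and Taylor, 2007, Section 11.3), and its level sets have zero volume. The sets $\{f<q(f)\}$ and $\{f>q(f)\}$ then have probabilities $\alpha$ and $1-\alpha$. So $\{f=q(f)\}$ disconnects the interior of $\mathcal A$. Since $d\ge2$, it contains infinitely many interior points, and one of them is not critical.

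Thus, up to a permutation of the coordinates, almost every path is the function $f_*$ of some window. By separability, finitely many of the corresponding events $\mathsf B(\eta)$ have a union of probability at least $1-\delta/2$. Summing (12) over these windows, with the largest of their constants, proves (ii). ∎

**Proof of Corollary 1.** The first assertion follows from Theorems 1 and 2(i). For the second,
$$\log\frac{n^{1/p}}{\Lambda_K(n)}=d^{-K}\Big(\frac{\log n}p-d\log\log n\Big).$$
This tends to zero for $K=n$. It is bounded along $K=K_n$ if and only if $d^{-K_n}\log n$ is bounded, that is, $K_n\ge\log_d\log n-O(1)$. ∎
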